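\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{Direct Proofs for Geometric and State-Dependent\\ Resetting of First-Order Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether random restarts speed up an iterative method depends on how the work left in an unfinished run compares with the work in a fresh one. Koubaa and Mare\v{c}ek made this exact for geometric restarting, in an identity that they deduce from the renewal formula for first passage under restart. We give a simpler proof, which does not pass through that formula. On every sample path, the iteration counts with and without restarts differ by a telescoping sum with one term for each restart, and the identity is the expectation of this sum. The argument applies equally to arbitrary restart schedules. We also simplify the proof that a two-level threshold policy is optimal under stochastically monotone dynamics. One chain of inequalities for the monotone envelope of the value function replaces value iteration and the theory of Borel dynamic programming, and the boundedness hypothesis is no longer needed.
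\end{abstract}

\section{Introduction}

First-order solvers for large linear programmes, PDLP among them, rely on restarts both in practice \citep{applegate2021} and in their convergence theory \citep{applegate2023}. Restarts at random times have a separate history, in the study of Las Vegas algorithms \citep{luby1993} and of diffusion with resetting \citep{evans2011}. \citet{km2026} bring the two together, by treating the iteration count of a randomly restarted solver as a first passage time.

We take their main theorem to be their Theorem~3, which represents the effect of geometric restarting, at every rate, through the mean residual life of the restart-free count. Its proof first finds the expected count under restarting and then subtracts the expected count without it. We show that the difference is easier to compute directly. Their other new general theorem, Theorem~4, concerns state-dependent restarting, and we simplify its proof as well. The paper contains the following.
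\begin{enumerate}
\item \emph{A pathwise proof of the representation.} We obtain the identity, under the original hypotheses, as the expectation of one telescoping sum (Theorem~\ref{thm:mrl}). The dichotomy between restarts that cannot help and restarts that cannot hurt follows (Corollary~\ref{cor:nbue}).
\item \emph{A meaning for the weights.} Each weight in the identity is the expected number of restarts made at a given age. Read in this way, the identity holds beyond geometric schedules (Proposition~\ref{prop:schedule}).
\item \emph{A threshold theorem without value iteration.} Monotonicity of the value function, the Bellman equation and optimality of the threshold policy all come from one inequality (Theorem~\ref{thm:threshold}).
\end{enumerate}
The proofs quote no result on restarting or on dynamic programming.

\subsection{A motivating example: three epochs}
\label{sec:example}

Suppose that three successive starting points would need $10$, $7$ and $3$ iterations if left alone. The first run is interrupted after $4$ iterations, the second after $2$, and the third finishes. The total is usually counted as $4+2+3=9$.

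Follow instead the time at which the solver would finish if it never restarted again. This time is $10$ at the outset, and it moves only at a restart. The first restart gives up a remainder of $6$ iterations for a run of $7$, and the second gives up a remainder of $5$ for a run of $3$. Hence
\[
9-10=(7-6)+(3-5).
\]
On the left is the effect of restarting. Each bracket on the right is a fresh life minus a residual life. Theorem~\ref{thm:mrl} is this equation, averaged.

\section{Related work}

The usual starting point is the renewal formula $\E[\min(N,\Gamma)]/\Prob[N\le\Gamma]$ for the mean completion time, where $N$ is the restart-free time and $\Gamma$ the restart time. It is given by \citet{pal2017} and, in discrete time, by \citet{bonomo2021} and \citet{flynn2021}. \citet{km2026} prove it by Wald's identity. They then decompose $\E[N]$ in two ways, subtract and divide to reach their representation. The closest earlier result is Proposition~2.19 of \citet{vidmar2019}. In continuous time, and again from the renewal formula, it characterises by their mean residual life the laws whose mean no reset law can reduce, or none can increase. Vidmar also considers the completion time with at most one reset, which corresponds to the first term of our sum. \citet{eliazar2020} derive residual criteria for sharp restart from the same formula, and \citet{pal2022} explain resetting by comparing a fresh trial with a residual one. The ageing classes involved come from replacement theory \citep{marshall1972,barlow1975}.

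Our two arguments adapt familiar devices. Writing the difference between two policies as a sum of one-decision differences is the idea of the performance difference lemma \citep{kakade2002}, and we sum the resulting series as one does in proving Wald's identity. Monotonicity of a value function is normally proved by induction along value iteration \citep{puterman1994}; \citet{km2026} do so, and take the convergence of the iteration, the Bellman equation and the optimality of greedy policies from \citet{bertsekas1978}. We use instead an order analogue of the method of \citet{alvarez1997}, who prove that a solution of a differential equation is convex by showing that its convex envelope is a supersolution. The comparison principle that we need is standard for non-negative costs \citep{strauch1966}, and we include its proof. Theorems~\ref{thm:mrl} and~\ref{thm:threshold} and Corollary~\ref{cor:nbue} are due to \citet{km2026}. Our contribution is the two direct proofs, which we have not found in the literature on restarting.

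\section{Setting}

A base method, such as the primal-dual hybrid gradient iteration, is run until it enters a target set $\cT$. A restart replaces the iterate by a fresh draw from a fixed law $\mu$ and costs no iteration. An \emph{epoch} is the part of the run from one draw to the next restart or to termination, and its \emph{age} is the number of iterations it has used so far. No property of linear programming enters the results. We write $\one\{\cdot\}$ for an indicator and adopt the convention $0\cdot\infty=0$.

\section{Geometric restarting: a telescoping sum}
\label{sec:geometric}

\subsection{Standing assumptions}

The run begins with a draw from $\mu$. After each iteration that misses $\cT$, an independent coin triggers a restart with probability $p\in(0,1)$. Let $N_i$ be the number of iterations that the $i$th draw would need if it were never interrupted.

\begin{assumption}[Independent epochs]\label{ass:N}
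The counts $N_1,N_2,\dots$ are independent of one another and of the coins. Each has the law of a variable $N\in\{1,2,\dots\}$ with $m:=\E[N]<\infty$.
\end{assumption}

These are the hypotheses of Theorem~3 of \citet{km2026}. Let $\Gamma_i$ be the age at which the coins would first interrupt epoch $i$. The $\Gamma_i$ are independent copies of a variable $\Gamma$, independent of $N$, with $\Prob[\Gamma=j]=p(1-p)^{j-1}$ for $j\ge1$. The index of the last epoch and the total iteration count are
\begin{equation}\label{eq:S}
J:=\inf\{i\ge1:N_i\le\Gamma_i\},\qquad S:=\Gamma_1+\dots+\Gamma_{J-1}+N_J,
\end{equation}
with $S:=\infty$ if $J=\infty$. Put $T_p:=\E[S]$, $T_0:=m$ and $\phi(p):=\E[(1-p)^N]$. The \emph{mean residual life} is $m(j):=\E[N-j\mid N>j]$. Where $\Prob[N>j]=0$, terms containing $m(j)$ are read as zero, and conditions on $m(j)$ are void.

\subsection{The representation}

\begin{theorem}[Mean-residual-life representation; \citealp{km2026}, Theorem~3]\label{thm:mrl}
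Under Assumption~\ref{ass:N}, for every $p\in(0,1)$, $T_p$ is finite and
\begin{equation}\label{eq:mrl}
T_p-T_0=\frac{1-p}{\phi(p)}\sum_{j\ge1}p(1-p)^{j-1}\,\Prob[N>j]\,\bigl(m-m(j)\bigr).
\end{equation}
\end{theorem}

The proof (Appendix~\ref{app:mrl}) takes expectations in the general form of the equation of Section~\ref{sec:example},
\begin{equation}\label{eq:telescope}
S-N_1=\sum_{i=1}^{J-1}\bigl(N_{i+1}-(N_i-\Gamma_i)\bigr).
\end{equation}
Each factor of~\eqref{eq:mrl} can be read off from it. There are $(1-p)/\phi(p)$ epochs on average; an epoch is interrupted at age $j$ with probability $p(1-p)^{j-1}\Prob[N>j]$; and such a restart contributes $m-m(j)$ on average. Neither $T_p$ nor the mean length of an epoch has to be found first, and there is no equation to solve.

\subsection{The sign of the gain}

Call $N$ \emph{new better than used in expectation} (NBUE) if $m(j)\le m$ for all $j\ge1$, and \emph{new worse than used in expectation} (NWUE) if $m(j)\ge m$ for all $j\ge1$. The hazard is $H(t):=\Prob[N=t\mid N\ge t]$, set to $1$ when $\Prob[N\ge t]=0$.

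\begin{corollary}[Dichotomy; \citealp{km2026}, Corollary~3]\label{cor:nbue}
Let Assumption~\ref{ass:N} hold and let $p\in(0,1)$.
\begin{enumerate}
\item[(i)] If $N$ is NBUE, then $T_p\ge T_0$, and equality forces $N$ to be geometric.
\item[(ii)] If $N$ is NWUE, then $T_p\le T_0$.
\item[(iii)] If $H$ is non-decreasing, then $N$ is NBUE.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:nbue}. Since~\eqref{eq:telescope} holds path by path, the law of the restart times plays almost no part. Call any random sequence $(\Gamma_i)$ in $\{1,2,\dots\}\cup\{\infty\}$ that is independent of $(N_i)$ a \emph{schedule}. Its terms may be dependent and differently distributed, so the universal schedule of \citet{luby1993} is an example. Define $J$ and $S$ by~\eqref{eq:S}.

\begin{proposition}[Arbitrary schedules]\label{prop:schedule}
Let $(N_i)$ be as in Assumption~\ref{ass:N}. For a given schedule, let $\rho_j$ be the expected number of restarts made at age $j$. If $\E[J]<\infty$, then
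\begin{equation}\label{eq:schedule}
\E[S]-m=\sum_{j\ge1}\rho_j\,\bigl(m-m(j)\bigr).
\end{equation}
For every schedule, $\E[S]\ge m$ if $N$ is NBUE, and $\E[S]\le m$ if $N$ is NWUE.
\end{proposition}

The proof is in Appendix~\ref{app:schedule}. For independent, identically distributed restart times, the last sentence is a lattice counterpart of the result of \citet{vidmar2019}.

\section{State-dependent restarting: the monotone envelope}
\label{sec:threshold}

In the control model of \citet{km2026}, the state $R$ lies in a Borel set $\cS\subseteq[0,\infty)$ and the target is $\cT=\{R\le\varepsilon\}$. The base method is a Borel transition kernel $P$, and $\mu$ is now a law on $\cS$. A \emph{policy} is a Borel map $\pi$ from $\cS$ to a non-empty compact set $\cA\subseteq[0,1]$. Under $\pi$, one step from $R$ has law $(1-\pi(R))P(\cdot\mid R)+\pi(R)\mu$. Let $T_\pi(R)$ be the expected number of steps from $R$ to $\cT$, and let $T^\star:=\inf_\pi T_\pi$. We abbreviate $Pv(R):=\int v\,dP(\cdot\mid R)$ and $\mu v:=\int v\,d\mu$.

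\begin{assumption}[Stochastic monotonicity]\label{ass:mono}
$Pv$ is non-decreasing whenever $v$ is bounded and non-decreasing.
\end{assumption}

\begin{theorem}[Threshold policy; \citealp{km2026}, Theorem~4]\label{thm:threshold}
Under Assumption~\ref{ass:mono}:
\begin{enumerate}
\item[(i)] $T^\star$ is non-decreasing, hence Borel, and $Q^\star:=PT^\star$ is non-decreasing;
\item[(ii)] with $C^\star:=\mu T^\star$, the set $U:=\{R\in\cS:Q^\star(R)>C^\star\}$ equals $\cS\cap(\beta^\star,\infty)$ or $\cS\cap[\beta^\star,\infty)$, where $\beta^\star:=\inf U\in[0,\infty]$;
\item[(iii)] the policy $\pi^\star$ that takes the value $\max\cA$ on $U$ and $\min\cA$ elsewhere is optimal from every state.
\end{enumerate}
Moreover, $T^\star(R)=1+\min_{a\in\cA}\bigl[(1-a)Q^\star(R)+aC^\star\bigr]$ for $R\notin\cT$.
\end{theorem}

In particular, if $0\in\cA$, then $\pi^\star$ never restarts below $\beta^\star$. The original statement also assumes that $\max\cA>0$ and that some $T_\pi$ is bounded; we need neither.

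The proof (Appendix~\ref{app:threshold}) works with the largest non-decreasing function below $T^\star$,
\begin{equation}\label{eq:V}
V(R):=\inf\bigl\{T_\pi(R'):\ \pi\text{ a policy},\ R'\in\cS,\ R'\ge R\bigr\}.
\end{equation}
This is the value of the problem for a controller who may move to any higher state before starting. It is monotone, and therefore measurable, by construction. We show that the policy that is greedy for $V$ costs at most $V$, so that the extra freedom is worth nothing. No sequence of approximate value functions is built, and the Bellman equation comes out at the end instead of being assumed at the start.

\section{Conclusion}

The mean-residual-life representation is the average of an identity that holds on every run, and the threshold theorem follows once the value function is replaced by its monotone envelope. The proofs do not change how well the models describe an actual solver. In particular, we do not settle whether Assumption~\ref{ass:mono} holds for the projected primal-dual iteration, a question that \citet{km2026} leave open.

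\appendix

\section{Proofs for Section~\ref{sec:geometric}}

\subsection{Proof of Theorem~\ref{thm:mrl}}
\label{app:mrl}

Put $\alpha:=\Prob[N\le\Gamma]=\E[(1-p)^{N-1}]=\phi(p)/(1-p)>0$. Then $\Prob[J\ge i]=(1-\alpha)^{i-1}$, so $J$ is finite almost surely. The sum in~\eqref{eq:telescope} telescopes to $\Gamma_1+\dots+\Gamma_{J-1}+N_J-N_1=S-N_1$; that is,
\begin{equation}\label{eq:D}
S-N_1=\sum_{i\ge1}\one\{J\ge i\}\,D_i,
\qquad
D_i:=\one\{N_i>\Gamma_i\}\bigl(N_{i+1}-(N_i-\Gamma_i)\bigr).
\end{equation}
The event $\{J\ge i\}$ depends only on the epochs before the $i$th, so it is independent of $D_i$. As $\E|D_i|\le2m$, we may take expectations term by term:
\[
T_p-T_0=\sum_{i\ge1}(1-\alpha)^{i-1}\,\E[D_1]=\frac{\E[D_1]}{\alpha}.
\]
Given $\Gamma_1=j$ and $N_1>j$, the fresh count $N_2$ has mean $m$ and the remainder $N_1-j$ has mean $m(j)$. Hence $\E[D_1]=\sum_{j\ge1}p(1-p)^{j-1}\Prob[N>j]\,(m-m(j))$, which gives~\eqref{eq:mrl}. \qed

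\subsection{Proof of Corollary~\ref{cor:nbue}}
\label{app:nbue}

The inequalities in (i) and (ii) hold term by term in~\eqref{eq:mrl}. Equality in (i) forces $m(j)=m$ whenever $\Prob[N>j]>0$. For every such $j\ge0$, conditioning on the next iteration gives
\[
m(j)=1+\bigl(1-H(j+1)\bigr)\,m(j+1),
\]
so $H(j+1)=1/m$, and $N$ is geometric. For (iii) we repeat the classical argument \citep{barlow1975}: in $m(j)=\sum_{k\ge0}\prod_{t=1}^{k}\bigl(1-H(j+t)\bigr)$, every factor is largest at $j=0$, where the sum is $m$. \qed

\subsection{Proof of Proposition~\ref{prop:schedule}}
\label{app:schedule}

Suppose that $\E[J]<\infty$. Then~\eqref{eq:D} still holds, with $D_i=0$ if $\Gamma_i=\infty$. The event $A_{ij}:=\{J\ge i,\ \Gamma_i=j\}$ is determined by the schedule and by $N_1,\dots,N_{i-1}$, so it is independent of $(N_i,N_{i+1})$. Thus $\E[\one_{A_{ij}}|D_i|]\le2m\,\Prob[A_{ij}]$, which sums over $i,j\ge1$ to at most $2m\,\E[J]$, and
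\[
\E[\one_{A_{ij}}D_i]=\Prob[A_{ij}]\,\Prob[N>j]\,\bigl(m-m(j)\bigr).
\]
Since $\rho_j=\sum_i\Prob[A_{ij}]\,\Prob[N>j]$, summing gives~\eqref{eq:schedule}, and with it both inequalities.

Suppose now that $\E[J]=\infty$. Then $\E[S]=\infty\ge m$, because $S\ge J$. This case cannot arise when $N$ is NWUE. Indeed, $m=1+\Prob[N>1]\,m(1)\ge1+\Prob[N>1]\,m$ then gives $\Prob[N=1]\ge1/m$. An epoch with $N_i=1$ is never interrupted, so $\E[J]\le m$. \qed

\section{Proof of Theorem~\ref{thm:threshold}}
\label{app:threshold}

For a Borel function $v:\cS\to[0,\infty]$ and $a\in\cA$, put
\[
B_av(R):=\one\{R>\varepsilon\}\bigl(1+(1-a)\,Pv(R)+a\,\mu v\bigr),
\qquad
B_\pi v(R):=B_{\pi(R)}v(R).
\]
These operators preserve pointwise inequalities. By the Markov property, $B_\pi^{\,n}0$ is the mean of the hitting time truncated at $n$, so it increases to $T_\pi$. This gives the two usual facts about a fixed policy,
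\begin{equation}\label{eq:facts}
B_\pi T_\pi=T_\pi,
\qquad\text{and}\qquad
B_\pi v\le v\ \Longrightarrow\ T_\pi\le v ;
\end{equation}
the first by monotone convergence, and the second because $B_\pi^{\,n}0\le B_\pi^{\,n}v\le v$.

The function $V$ of~\eqref{eq:V} is non-decreasing, hence Borel, and $V\le T^\star\le T_\pi$ for every $\pi$. By Assumption~\ref{ass:mono}, applied to $\min(V,n)$ with $n\to\infty$, $PV$ is non-decreasing, and therefore so is each $B_aV$. Let $\sigma$ be the policy equal to $\max\cA$ where $PV>\mu V$ and to $\min\cA$ elsewhere. It puts as much weight as possible on the smaller of $PV(R)$ and $\mu V$, so $B_\sigma V=\min_{a\in\cA}B_aV$.

Take any policy $\pi$ and any states $R\le R'$, and put $a=\pi(R')$. Then
\[
B_\sigma V(R)\;\le\;B_aV(R)\;\le\;B_aV(R')\;\le\;B_aT_\pi(R')\;=\;T_\pi(R').
\]
The infimum over $\pi$ and $R'$ gives $B_\sigma V\le V$. By~\eqref{eq:facts},
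\[
T_\sigma\le V\le T^\star\le T_\sigma ,
\]
so the three functions coincide. Hence $T^\star=V$ and $Q^\star=PV$ are non-decreasing, which is (i). A non-decreasing function exceeds a constant on the intersection of $\cS$ with a half-line, which is (ii). The policy $\sigma$ is $\pi^\star$, and $T_\sigma=T^\star$, which is (iii). Finally, $T^\star=B_\sigma T^\star=\min_{a\in\cA}B_aT^\star$ is the Bellman equation. \qed

\end{document}
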